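# SHARP GLOBAL RATES OF ALTERNATING DIRECTION METHODS FOR GRAPH LEARNING FROM SMOOTH SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the linearized alternating direction method of multipliers (ADMM) for learning a graph on $s$ nodes under a logarithmic degree barrier. The method is known to converge globally, with an unquantified local linear rate. We prove an explicit linear rate that holds from the first iteration, with constants independent of the initial point. A closed-form choice of parameters reduces the error by a factor $\varepsilon$ in $O(\sqrt{s}\,\rho\log(1/\varepsilon))$ iterations, where $\rho$ is computed directly from the data. A matching lower bound shows that no constant parameters do better in the worst case. Under the usual step-size condition, the factor $\sqrt s$ is needed even when the learned graph is a cycle. We then change the proximal term and replace $\sqrt s$ by $\sqrt\Delta$, up to logarithmic factors, where $\Delta$ is the largest number of neighbors of a node in the learned graph. Neither $\Delta$ nor the edge set has to be known.

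***Index Terms***— Graph Learning, ADMM, Global Linear Convergence, Lower Bounds, Sparsity

## 1. INTRODUCTION

Many tools for network data require a graph that must first be estimated from measurements at its nodes [1]. A standard estimator is that of Kalofolias [2], which favors graphs on which the measurements are smooth and uses a logarithmic barrier to exclude isolated nodes. Wang, Yao, Lei, and So [3] solved this model by a linearized ADMM. Their main theorem states that the iterates converge from any initial point, and they left the rate open.

Saboksayr and Mateos [4] subsequently obtained an $O(1/k)$ bound on the iterate error of an accelerated dual method. Wang, Yao, and So [5] proved local linear convergence of the ADMM through an error bound for the KKT system, in the spirit of [6]. To our knowledge, this is the strongest published guarantee for the method; see also [7], and [8] for a model with hidden nodes. A local error bound does not tell us when the linear phase starts, how the rate scales with the graph, or how to choose the parameters. General global rates [9, 10] need a Lipschitz gradient or a strongly convex conjugate, and the barrier has neither.

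In this paper, we answer these three questions. Theorem 1 gives a uniform global linear rate for the unmodified method. The proof replaces the missing curvature by two facts: short edges bound the time average of each multiplier, and nonnegativity of the weights prevents a large multiplier from rising quickly. Theorem 2 shows that the rate is sharp. Theorem 3 gives a modified ADMM that beats this lower bound when the learned graph is sparse.

The modified method builds on restarts with sparsification [11, 12], non-Euclidean primal-dual steps [10], and dual averaging [13, 14]. The additional difficulty here is that the natural non-Euclidean proximal term couples all edges through their endpoints. We replace it by a separable term whose weights are chosen in one sweep, which is inspired by level structures for vertex cover [15]. Our comparisons concern first-order methods, and we make no claim against interior-point solvers for convex flows such as [16].

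## 2. PROBLEM FORMULATION

Let $s\ge3$ and $m=s(s-1)/2$. We call every pair $e=ij$ of distinct nodes an edge. Let $b_e$ be the squared distance between the data vectors at $i$ and $j$, and define $Q$ by $(Qw)_i=\sum_{e\ni i}w_e$. Since $QQ^\top=(s-2)\mathbf I+\mathbf 1\mathbf 1^\top$, the norm of $Q$ is $\sigma=\sqrt{2(s-1)}$. For $\alpha,\beta>0$, the model of [2] is
$$\min_{w\ge0}\ 2b^\top w-\alpha\mathbf 1^\top\log(Qw)+\beta\|w\|^2 .$$
Measuring $w$ in units of $\sqrt{\alpha/(2\beta)}$, dividing by $\alpha$, and setting $c=2b/\sqrt{2\alpha\beta}$ gives the equivalent problem
$$\min_{w,v}\ f(w)+g(v)\quad\text{s.t.}\quad Qw=v, \tag{1}$$
where $f(w)=c^\top w+\frac12\|w\|^2+\mathbb I_{\{w\ge0\}}$ and $g(v)=-\mathbf 1^\top\log v$. Unmarked norms are Euclidean, and scalar operations on vectors act entrywise. The unique KKT point $z^*=(w^*,v^*,\lambda^*)$ is characterized by
$$w^*=(Q^\top\lambda^*-c)_+,\qquad v^*=Qw^*>0,\qquad \lambda^*=1/v^*. \tag{2}$$

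Let $\Delta$ be the largest number of nonzero entries of $w^*$ at a node. Let $\rho_i$ be the unique positive root of
$$\rho_i\sum_{e\ni i}(\rho_i-c_e)_+=1,\qquad\text{and set}\quad\rho=\max_i\rho_i. \tag{3}$$
Each $\rho_i$ is found by sorting one row of distances and solving a quadratic equation.

**Proposition 1.** *The following statements hold.*

*(a) $\max_i\lambda_i^*\le\rho\le2\max_i\lambda_i^*$.*

*(b) Every node has at least $\rho^{-2}$ edges with $c_e<\rho$. In particular, $(s-1)\rho^2\ge1$.*

*(c) $2\Delta\rho^2\ge1$, $\|w^*\|^2\le s$, and $\min_i\lambda_i^*\ge1/s$.*

Thus $\rho$ is within a factor of two of $\sqrt{\alpha/(2\beta)}/d_{\min}$, where $d_{\min}$ is the smallest weighted degree of the learned graph in the original units.

## 3. OPTIMIZATION ALGORITHMS

### 3.1. Linearized ADMM

**Algorithm 1** (Linearized ADMM [3, 5]). Given $t,\tau_1,\tau_2>0$ and any $z^0=(w^0,v^0,\lambda^0)$, iterate
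$$w^{k}=\operatorname{prox}_{\tau_1f}\Big(w^{k-1}+\tau_1Q^\top\big[\lambda^{k-1}-t(Qw^{k-1}-v^{k-1})\big]\Big), \tag{4}$$
$$v^{k}=\operatorname{prox}_{\tau_2g}\Big(v^{k-1}-\tau_2\big[\lambda^{k-1}-t(Qw^{k}-v^{k-1})\big]\Big), \tag{5}$$
$$\lambda^{k}=\lambda^{k-1}-t(Qw^{k}-v^{k}). \tag{6}$$

An iteration costs $O(m)$ operations. In the original units the parameters are $2\beta t$, $\tau_1/(2\beta)$, and $\tau_2/(2\beta)$. We call them *admissible* if
$$\tau_1t\sigma^2\le1,\qquad \tau_2t\le1 .$$
The proximal steps displayed in [3] amount to unit penalty after the multiplier is rescaled. The condition printed there has $\sigma$ in place of $\sigma^2$, but its proof requires $\sigma^2$. We use the corrected condition, as in [5, 7], and also allow equality.

### 3.2. A Variant for Sparse Graphs

The variant runs in epochs. An epoch receives an integer $K\ge1$, estimates $u\ge0$ of $w^*$ and $y$ of $\lambda^*$, and a radius $\delta>0$. Set
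$$q=\lceil2\log_2s\rceil,\quad r=1+\tfrac1q,\quad \Gamma=60q^2\sqrt K,\quad t=\rho/\Gamma,\quad A=42q^3t,\quad T=\lceil72\Gamma\rho\rceil .$$
Let $\nu=2^{-q}\delta$, and define the levels $\ell_n=2s\nu r^n$ for $0\le n\le q^2$. Let $\psi$ be the piecewise linear function on $[0,\delta]$ that interpolates $\psi(0)=0$ and $\psi(2^j\nu)=r^j$ for $0\le j\le q$. Put $\Omega(x)=\int_0^{|x|}\psi$.

In place of (4), iteration $k$ minimizes
$$\Phi_k(w)=\sum_{j=1}^kF_j(w)+A\sum_e\Theta_e\,\Omega(w_e-u_e) \tag{7}$$
over the box $\mathcal B=\{w\ge0:\|w-u\|_\infty\le\delta\}$, where
$$F_j(w)=f(w)-\big\langle\lambda^{j-1}-t(Qw^{j-1}-v^{j-1}),\,Qw\big\rangle .$$
This problem separates over the edges. We write $x_e(\ell)$ for the optimal value of $w_e-u_e$ in the current iteration when the weight $\Theta_e$ equals $\ell$.

**Algorithm 2** (One epoch of the sparse ADMM).

1. Set $w^0=u$, $v^0=Qu$, $\lambda^0=y$, and $\Theta_e=\ell_0$ for all $e$.
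2. For $k=1,\dots,T$:
   - For $n=q^2,\dots,1$, visit the nodes $i$ in turn. Let $S=\{e\ni i:\Theta_e<\ell_n\}$. If $\sum_{e\in S}|x_e(\ell_n)|>\ell_n$, set $\Theta_e=\ell_n$ for all $e\in S$. We then say that $i$ *fires at level* $\ell_n$.
   - Set $w_e^k=u_e+x_e(\Theta_e)$ for all $e$.
   - Compute $v^k$ and $\lambda^k$ from (5) and (6) with $\tau_2=1/t$.
3. Set $\bar w=\frac1T\sum_{k=1}^Tw^k$ and $y^+=\frac1T\sum_{k=1}^T\min\{\lambda^k,\rho\}$.
4. Let each node select its $\min\{K,s-1\}$ largest entries of $\bar w$. Obtain $u^+$ from $\bar w$ by zeroing every edge not selected by both endpoints. Return $(u^+,y^+)$.

**Proposition 2.** *An iteration of Algorithm 2 can be carried out exactly with $O(m\log^2s)$ arithmetic operations, comparisons, and square roots. If $\Theta^k$ denotes the weights after iteration $k$, then*
$$\sum_{e\ni i}|w_e^k-u_e|/\Theta_e^k\le3q^2\qquad\text{for every node }i. \tag{8}$$

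## 4. CONVERGENCE ANALYSIS

For Algorithm 1, put $P=\tau_1^{-1}\mathbf I-tQ^\top Q$, $h=\tau_2^{-1}-t$, and
$$V_k=\|w^k-w^*\|_P^2+\frac1{\tau_2}\|v^k-v^*\|^2+\frac1t\|\lambda^k-\lambda^*\|^2,\qquad L=\frac1{\tau_1}+\frac{\rho^2}t .$$
Admissibility means $P\succeq0$ and $h\ge0$, and it implies $L\ge2\sigma\rho\ge2$. A dot denotes a backward difference, so that $\dot v^k=v^k-v^{k-1}$. For $k\ge1$ we have $v^k>0$, and we define
$$\mu^k=1/v^k,\qquad B_i^k=\frac{(\mu_i^k-\lambda_i^*)^2}{\mu_i^k\lambda_i^*}.$$
We begin with the usual descent estimate [3, 17], keeping its monotonicity terms.

**Lemma 1.** *For admissible parameters and all $k\ge1$,*
$$V_{k-1}-V_k\ge2\|w^k-w^*\|^2+2\sum_iB_i^k+h\|\dot v^k\|^2+t\|Qw^k-v^{k-1}\|^2 .$$

The term $B_i^k$ grows only linearly in $\mu_i^k$, so Lemma 1 does not by itself give a uniform contraction. We obtain one over blocks of iterations.

**Theorem 1.** *Let the parameters be admissible, and put $\theta=t\tau_2\in(0,1]$. For every $z^0\in\mathbb R^{m+2s}$ and every $k\ge0$, Algorithm 1 satisfies*
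$$2\|w^{k+1}-w^*\|^2\le V_k\le2\exp\Big(-\frac{\theta^{3/2}k}{4500\,L}\Big)V_0 .$$
*In particular, the choice $t=\rho/\sigma$, $\tau_1=1/(\sigma\rho)$, $\tau_2=\sigma/\rho$ gives $V_k\le\varepsilon^2V_0$ after $O(\sqrt s\,\rho\log(1/\varepsilon))$ iterations, for every $\varepsilon\in(0,\frac12]$.*

The next theorem gives matching instances. Their costs are squared Euclidean distances, so they arise from actual signals. For any fixed norm on $\mathbb R^{m+2s}$, let
$$\mathcal R_k=\sup_{z^0\ne z^*}\|z^k-z^*\|/\|z^0-z^*\|$$
be the worst-case error ratio of Algorithm 1.

**Theorem 2.** *(a) Let $H$ be a $\Delta$-regular bipartite graph on $s$ nodes with $\Delta\ge2$, and let $a\ge1$. There are signals for which $w^*$ has support $H$, $\rho\in[a,2a]$, and*
$$\mathcal R_k\ge\Big(1-\min\Big\{\frac{12}L,\ \frac6{\sqrt\Delta\,\rho}\Big\}\Big)_+^k$$
*for all $k\ge1$ and all $t,\tau_1,\tau_2>0$, admissible or not.*

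*(b) If $\Delta\ge1$ and $\Delta+1$ divides $s$, there are signals for which $\rho=\Delta^{-1/2}$ and $\mathcal R_k\ge(1-12/L)_+^k$ for all $k\ge1$ and all admissible parameters.*

Theorems 1 and 2 have three consequences.

- For admissible parameters with $t\tau_2$ bounded away from zero, the worst-case linear factor is $1-\Theta(1/L)$. Parts (a) and (b) cover large and small $\rho$, respectively.
- Taking $\Delta=s/2$ in (a) shows that no constant parameters improve on $\sqrt s\,\rho\log(1/\varepsilon)$, even if they are tuned to the instance.
- Taking $\Delta=2$ shows that admissible parameters pay the factor $\sqrt s$ even to learn a cycle.

Algorithm 2 avoids the last obstruction. Define $\mathcal E(u,y)=\|u-w^*\|^2+\rho^{-2}\|y-\lambda^*\|^2$, and call $u$ *$K$-sparse* if it has at most $K$ nonzero entries at each node.

**Lemma 2.** *Suppose that $K\ge\Delta$, that $u\ge0$ is $K$-sparse, and that $\mathcal E(u,y)\le\delta^2$. Then $u^+\ge0$ is $K$-sparse and $\mathcal E(u^+,y^+)\le\delta^2/4$.*

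**Theorem 3.** *Start Algorithm 2 from $u=0$, $y=0$, $\delta=\sqrt{2s}$, and halve $\delta$ after each epoch. If $K\ge\Delta$, then each epoch has $O(\sqrt K\rho\log^2s)$ iterations, and $\|u-w^*\|\le2^{-j}\sqrt{2s}$ after $j$ epochs. If $\Delta$ is unknown, doubling $K$ yields a point certified to lie within $\varepsilon\in(0,\frac12]$ of $w^*$ after a total of*
$$O\big(\sqrt\Delta\,\rho\,\log^2s\,\log(s\rho/\varepsilon)\big)$$
*iterations.*

No strict complementarity is assumed. The proof of Theorem 2(a) is unchanged if the edges outside $H$ are deleted from $Q$. Up to logarithmic factors, Algorithm 2 therefore matches the worst-case rate that Algorithm 1 could attain with the true edge set and the best parameters. All proofs are in Appendix A.

## 5. CONCLUSION AND FUTURE WORK

We determined, up to absolute constants, the worst-case global rate of the optimally tuned linearized ADMM for graph learning, and gave parameters that attain it. We also gave a variant whose iteration bound, for fixed $\Delta$ and $\rho$, depends only polylogarithmically on the number of nodes. The results are theoretical: the constants are not optimized, and we report no experiments. The dependence of Theorem 1 on small $t\tau_2$ may not be sharp, and Theorem 2 covers constant parameters only. These points, and the removal of the logarithms in Theorem 3, remain open.

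## A. SUPPLEMENTARY PROOFS

### A.1. Proof of Proposition 1

*Proof.* By (2),
$$\lambda_i^*\sum_{j\ne i}(\lambda_i^*+\lambda_j^*-c_{ij})_+=1 .$$
Hence the function $x\mapsto x\sum_{e\ni i}(x-c_e)_+$ is at most $1$ at $\lambda_i^*$ and at least $1$ at $2\max_j\lambda_j^*$. It is strictly increasing wherever it is positive, which gives (a).

If $n_i$ edges at $i$ have $c_e<\rho$, then (3) and $c\ge0$ give $1\le n_i\rho^2$. This is (b).

For (c), the bound $w_e^*\le2\rho$ gives $1=\lambda_i^*v_i^*\le2\Delta\rho^2$. Moreover,
$$\|w^*\|^2\le\langle w^*,w^*+c\rangle=\langle Qw^*,\lambda^*\rangle=s,$$
and so $v_i^*\le\sqrt s\,\|w^*\|\le s$. □

### A.2. Proof of Proposition 2

*Proof.* We first note that $\psi(2\xi)\ge r\psi(\xi)$ on $[0,\delta/2]$. Equality holds for $\xi\ge\nu$. On $[0,\nu]$, the difference is piecewise linear with values $0,\ 1-r/2,\ 0$ at its breakpoints $0,\ \nu/2,\ \nu$.

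The number $x_e(\ell)$ minimizes $\frac k2x^2-\zeta x+A\ell\,\Omega(x)$ over $[-\min\{u_e,\delta\},\delta]$. The coefficient $\zeta$ does not depend on $\ell$, and is available from a running sum of vectors in $\mathbb R^s$. Let $\bar\xi$ be the distance from $0$ to the endpoint on the side of $\zeta$. Then $|x_e(\ell)|$ is the least $\xi\in[0,\bar\xi]$ such that
$$k\xi+A\ell\psi(\xi)\ge|\zeta|,$$
or $\bar\xi$ if there is none. If $\xi\le\bar\xi/2$ satisfies this inequality with $r\ell$ in place of $\ell$, then $2\xi$ satisfies it with $\ell$. Therefore
$$|x_e(\ell_n)|\le|x_e(\ell_{n-1})|\le2|x_e(\ell_n)| . \tag{9}$$
By the first inequality, one pass through the $q+1$ pieces of $\psi$ computes $x_e(\ell_n)$ for all $n$ in $O(q^2)$ operations. The sweep costs $O(mq^2)$, and $\operatorname{prox}_{\tau_2g}(v)=(v+\sqrt{v^2+4\tau_2})/2$. This proves the cost bound.

Since $r^q\ge2$, we have $\ell_{q^2}\ge2s\delta$, so no node fires at the top level. Fix $i$ and $1\le n\le q^2$, and suppose that some edges at $i$ end the sweep with weight $\ell_{n-1}$. They all belonged to $S$ when $i$ was visited at level $\ell_n$, and $i$ did not fire then. By (9), their values $|x_e(\ell_{n-1})|$ sum to at most $2\ell_n\le3\ell_{n-1}$. Dividing by $\ell_{n-1}$ and summing over $n$ gives (8). □

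### A.3. Proof of Lemma 1

*Proof.* After substituting (6), the optimality conditions of (5) and (4) become
$$\mu^k=\lambda^k+h\dot v^k,\qquad \xi^k:=Q^\top(\lambda^k-t\dot v^k)-P\dot w^k\in\partial f(w^k). \tag{10}$$
Since $f$ is $1$-strongly convex and $Q^\top\lambda^*\in\partial f(w^*)$,
$$S_k:=\langle\xi^k-Q^\top\lambda^*,w^k-w^*\rangle+\langle\lambda^*-\mu^k,v^k-v^*\rangle\ge\|w^k-w^*\|^2+\sum_iB_i^k .$$
Let $M=\operatorname{Diag}(P,\tau_2^{-1}\mathbf I,t^{-1}\mathbf I)$. Inserting (10) and $Q(w^k-w^*)=v^k-v^*-\dot\lambda^k/t$ gives
$$S_k=-\langle\dot z^k,z^k-z^*\rangle_M+\langle\dot v^k,\dot\lambda^k\rangle .$$
Consequently,
$$\begin{aligned}V_{k-1}-V_k&=\|\dot z^k\|_M^2-2\langle\dot z^k,z^k-z^*\rangle_M\\&=2S_k+\|\dot w^k\|_P^2+h\|\dot v^k\|^2+t\|\dot v^k-\dot\lambda^k/t\|^2 .\end{aligned}$$
Finally, $\dot v^k-\dot\lambda^k/t=Qw^k-v^{k-1}$. □

### A.4. Proof of Theorem 1

*Proof.* Put $N=\lceil16L/\sqrt\theta\rceil$ and $E=V_0-V_{2N+1}$. The right-hand sides of Lemma 1, summed over $1\le k\le2N+1$, total at most $E$. We show that $E\ge\theta V_0/132$.

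1° *The averaged multipliers are controlled.* Let $\bar\mu$ and $\bar w$ be averages over $1\le k\le N$, and define
$$\phi^k=P(w^k-w^*)+\tau_2^{-1}Q^\top(v^k-v^*).$$
By the Cauchy–Schwarz inequality and admissibility,
$$\|\phi^k\|^2\le\Big(\frac1{\tau_1}+\frac{\sigma^2}{\tau_2}\Big)V_k\le\frac{2V_0}{\theta\tau_1}.$$
By (10), $\xi^k=Q^\top\mu^k-\dot\phi^k$. Every element of $\partial f(w^k)$ is entrywise at most $c+w^k$. Averaging over $k$ gives
$$Q^\top\bar\mu\le c+w^*+p,\qquad p=\bar w-w^*+\frac{\phi^N-\phi^0}N .$$
Since $\|\bar w-w^*\|^2\le E/(2N)$, we have
$$\|p\|^2\le\frac EN+\frac{16V_0}{\theta\tau_1N^2}.$$

Suppose that $e=ij$ and $c_e<\rho$. Then $c_e+w_e^*=\max\{c_e,\lambda_i^*+\lambda_j^*\}\le2\rho$. As $\bar\mu_j>0$, it follows that $(\bar\mu_i-2\rho)_+\le|p_e|$. By Proposition 1(b), $(\bar\mu_i-2\rho)_+^2\le\rho^2\sum_{e\ni i}p_e^2$. Summing over $i$, and using $\rho^2/t\le L$ and $\rho^2/(t\tau_1)\le L^2/4$, we get
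$$\frac1t\|(\bar\mu-2\rho)_+\|^2\le\frac{2\rho^2}t\|p\|^2\le\frac E8+\frac{V_0}{32}. \tag{11}$$

2° *Large multipliers rise slowly.* Let $R=\sqrt{2tN}$, so that $R\ge\sqrt{32}\,\rho$. Let $\eta_i=h\max_{1\le j\le2N}|\dot v_i^j|$. Then $\|\eta\|^2\le hE$, and $|\mu_i^j-\lambda_i^j|\le\eta_i$ for $1\le j\le2N$.

Fix $i$ and $N<k\le2N$. Let $l$ be the last index in $[1,k]$ with $\mu_i^l\le\max\{R,\bar\mu_i\}$. Such an index exists because $\bar\mu_i$ is an average over $[1,N]$. For $l<j\le k$ we have $v_i^j<1/R$. Since $w^j\ge0$, (6) then gives $\dot\lambda_i^j\le t/R$. Hence
$$\mu_i^k\le\mu_i^l+\frac{2Nt}R+2\eta_i\le2R+\zeta_i,\qquad \zeta_i:=(\bar\mu_i-2\rho)_++2\eta_i .$$
If $\mu_i^k\le4R$, then $(\mu_i^k-\lambda_i^*)^2\le4R\rho B_i^k$. Otherwise $0<\mu_i^k-\lambda_i^*\le\mu_i^k\le2\zeta_i$. In both cases,
$$(\mu_i^k-\lambda_i^*)^2\le4R\rho B_i^k+4\zeta_i^2 . \tag{12}$$
Moreover, (11) yields $\|\zeta\|^2/t\le E/4+V_0/16+8hE/t$.

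3° *A block contracts.* Write $\operatorname{av}$ for the average over $N<k\le2N$. By (10) and (12),
$$\operatorname{av}\frac{\|\lambda^k-\lambda^*\|^2}t\le\frac{4R\rho+2h}{tN}E+\frac{8\|\zeta\|^2}t\le\Big(\frac72+\frac{65h}t\Big)E+\frac{V_0}2,$$
where we used $4R\rho/(tN)=8\rho/R<3/2$ and $N\ge2$. Next,
$$\operatorname{av}\|w^k-w^*\|_P^2\le\frac E{2\tau_1N}\le\frac E{32}.$$
Since $\|v^k-v^*\|\le\sigma\|w^{k+1}-w^*\|+\|Qw^{k+1}-v^k\|$, the Cauchy–Schwarz inequality gives
$$\operatorname{av}\frac{\|v^k-v^*\|^2}{\tau_2}\le\frac{\sigma^2/2+1/t}{\tau_2N}E\le\frac{LE}{\theta N}\le\frac E{16\theta}.$$
We add the three bounds and use $h/t=1/\theta-1$. As $V_k$ is nonincreasing,
$$V_0-E=V_{2N+1}\le\operatorname{av}V_k\le\frac{V_0}2+\Big(\frac{66}\theta-1\Big)E .$$
Thus $V_{2N+1}\le(1-\theta/132)V_0$.

The initial point was arbitrary, so the same estimate holds for every block of $2N+1\le34L/\sqrt\theta$ iterations. Therefore
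$$V_k\le\Big(1-\frac\theta{132}\Big)^{\lfloor k/(2N+1)\rfloor}V_0\le2\exp\Big(-\frac{\theta^{3/2}k}{4500L}\Big)V_0 .$$
The bound on $w^{k+1}$ follows from Lemma 1. The stated parameters are admissible, with $\theta=1$ and $L=2\sigma\rho$. □

### A.5. Proof of Theorem 2

*Proof.* 1° *The instances.* For (a), let $\kappa=1/(\Delta a)$, and let $A_H$ be the adjacency matrix of $H$. The matrix $(a+\kappa/2)\mathbf I+\kappa A_H$ is positive semidefinite because $\kappa\Delta\le a$. Take data vectors with this Gram matrix. Their squared distances are $c_e=2a-\kappa$ on $H$ and $c_e=2a+\kappa$ elsewhere. Then (2) holds with $\lambda^*=a\mathbf 1$ and with $w^*$ equal to $\kappa$ on $H$ and zero elsewhere. Proposition 1 gives $\rho\in[a,2a]$.

For (b), let $H$ be a disjoint union of cliques of size $\Delta+1$, and assign the $j$-th unit vector to every node of the $j$-th clique. Then $c_e=0$ on $H$ and $c_e=2$ elsewhere. Here $\rho=\Delta^{-1/2}$, and (2) holds with $\lambda^*=a\mathbf 1$ for $a=(2\Delta)^{-1/2}$.

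In both cases, rescaling the data realizes these costs for any $\alpha,\beta>0$.

2° *Linearization.* No entry of $Q^\top\lambda^*-c$ is zero, so the iteration map is smooth near $z^*$. Let $J$ be its Jacobian at $z^*$, with spectral radius $\omega$. Letting $z^0\to z^*$ gives $\mathcal R_k\ge\|J^k\|\ge\omega^k$. We may therefore assume $\omega<1$.

Let $Q_H$ consist of the columns of $Q$ indexed by $H$. Perturbations whose $w$-part is supported on $H$ form an invariant subspace of $J$, on which
$$\begin{aligned}(1+\tau_1)w^+&=w+\tau_1Q_H^\top[\lambda-t(Q_Hw-v)],\\ (h+t+a^2)v^+&=hv-\lambda+tQ_Hw^+,\\ \lambda^+&=\lambda-t(Q_Hw^+-v^+).\end{aligned}\tag{13}$$
Set $X=1+1/\tau_1$, $Y=1+a^2/t$, and
$$G(x)=(a^2+h)x-h,\qquad U(x)=(x-1)G(x)+tx^2 .$$
The normalized constant vectors form a singular pair of $Q_H$ with singular value $\sqrt{2\Delta}$. Expanding the corresponding $3\times3$ determinant in (13) shows that the roots of
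$$\chi(x)=(Xx-1/\tau_1)\,U(x)+2\Delta t(2x-1)\,G(x)$$
are eigenvalues of $J$. The leading coefficient of $\chi$ is $X(a^2+h+t)>0$, and $\chi(1)=t(1+2\Delta a^2)$.

3° *Part (a).* The graph $H$ contains an even cycle. Alternating signs along it gives a vector in $\ker Q_H$, and hence the eigenvalue $1/(1+\tau_1)$. Thus $1-\omega\le1/X$.

The sign vector of the bipartition lies in $\ker Q_H^\top$. Taking $w=0$, with $v$ and $\lambda$ parallel to this vector, shows that the roots $x_1,x_2$ of $U$ are eigenvalues. Since
$$\frac1{1-x_1}+\frac1{1-x_2}=\frac{U'(1)}{U(1)}=2+\frac{a^2}t\ge Y,$$
we have $1-\omega\le2/Y$. Together with $\rho\le2a$, these bounds give $1-\omega\le3/(X+Y)\le12/L$.

We next claim that $\Delta a^2\le4XY$. All roots of $\chi$ lie in the open unit disk, so $\chi(1)\le8X(a^2+h+t)$. This proves the claim when $h\le0$. When $h>0$, we use $\chi(-1)<0$ instead, which reads
$$6\Delta t(a^2+2h)<(1+2/\tau_1)\big[2(a^2+2h)+t\big].$$
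This implies $6\Delta t<2X(2+t/a^2)$, and so $6\Delta a^2<4XY$. The claim follows. Consequently,
$$(1-\omega)^2\le\frac2{XY}\le\frac8{\Delta a^2}\le\frac{36}{\Delta\rho^2}.$$

4° *Part (b).* Now $\chi(1)=2t$ and $a^2=\rho^2/2$. Since $h\ge0$,
$$\chi'(1)=Xt+a^2+2t+2\Delta t(3a^2+h)\ge tL/2 .$$
The three roots of $\chi$ therefore satisfy $\sum_j(1-x_j)^{-1}\ge L/4$. One of them has $|1-x_j|\le12/L$. □

### A.6. Proof of Lemma 2

*Proof.* Put $x^k=w^k-u$, $x^*=w^*-u$, and $\gamma=Q|x^*|$. By hypothesis, $w^*\in\mathcal B$ and $x^*$ is $2K$-sparse, so $\|\gamma\|^2\le4K\delta^2$.

For the analysis, we append a step with $w^{T+1}=w^*$, $F_{T+1}=0$, and $\Theta_{ij}^{T+1}=\Theta_{ij}^T+\gamma_i+\gamma_j$. Then (8) holds for $0\le k\le T+1$. Below, $\Phi_k$ denotes (7) with the weights $\Theta^k$. The definition of $\psi$ and the bound $r^q<3$ give, for $|x|\le\delta$,
$$|x|-\nu\le\Omega(x)\le3|x|,\qquad \Omega''(x)\ge\frac1{q(|x|+\nu)}\quad\text{a.e.} \tag{14}$$

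1° *The proximal term controls changes in the degrees.* Fix $1\le k\le T+1$ and an edge $e$. Abbreviate $x=x_e^{k-1}$, $x'=x_e^k$, $\Theta=\Theta_e^{k-1}$, and $\Theta'=\Theta_e^k\ge\Theta$. Define
$$D_e=\Omega(x')-\Omega(x)-\Omega'(x)(x'-x),\qquad p_e=\frac{|x|+\nu}\Theta+\frac{|x'|}{\Theta'} .$$
We claim that
$$\Theta D_e+\tfrac12(\Theta'-\Theta)\Omega(x')\ge\frac{(x'-x)^2}{6q\,p_e}. \tag{15}$$
If $|x'|\le2(|x|+\nu)$, then (14) gives $D_e\ge(x'-x)^2/[6q(|x|+\nu)]$, which suffices. Otherwise (14) gives
$$D_e\ge\frac{(x'-x)^2}{3q|x'|},\qquad \tfrac12\Omega(x')\ge\frac{|x'|}4\ge\frac{(x'-x)^2}{9|x'|}.$$
Since $q\ge2$, the left side of (15) is then at least $\Theta'(x'-x)^2/(6q|x'|)$. This proves the claim.

By (8) and $\ell_0=2s\nu$, we have $\sum_{e\ni i}p_e\le7q^2$. Applying the Cauchy–Schwarz inequality at each node gives
$$\|Q\dot w^k\|^2\le14q^2\sum_e(\dot w_e^k)^2/p_e .$$
Since $w^{k-1}$ minimizes $\Phi_{k-1}$ over $\mathcal B$ and each $F_j$ is convex,
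$$\Phi_{k-1}(w^k)-\Phi_{k-1}(w^{k-1})\ge A\sum_e\Theta_e^{k-1}D_e .$$
Combining these two facts with (15) and $A=42q^3t$, we obtain
$$\Phi_k(w^k)-\Phi_{k-1}(w^{k-1})\ge F_k(w^k)+\frac t2\|Q\dot w^k\|^2+\frac A2\sum_e\dot\Theta_e^k\,\Omega(x_e^k). \tag{16}$$

2° *The last term of (16) offsets the growth of the weights.* Let $\pi_i$ be the highest level at which node $i$ fires during the epoch, or $0$ if it never fires. Then $\Theta_{ij}^T\le\ell_0+\pi_i+\pi_j$.

Levels are processed in decreasing order, so an edge is raised at most once in each iteration. Consider a firing at level $\ell$ in iteration $k$. Each edge in its set $S$ has $\Theta_e^k=\ell$ and $\dot\Theta_e^k\ge\ell-\ell/r=\ell/(q+1)$. By (14),
$$\sum_{e\in S}\Omega(x_e^k)\ge\ell-s\nu\ge\ell/2 .$$
Summing over all firings gives
$$\sum_{k,e}\dot\Theta_e^k\,\Omega(x_e^k)\ge\frac{\|\pi\|^2}{2(q+1)} .$$
Now sum (16) over $1\le k\le T+1$, and use $\Phi_0(w^0)=0$ and (14). This yields
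$$\begin{aligned}Z&:=\sum_{k=1}^T\big[F_k(w^k)-F_k(w^*)\big]+\frac t2\sum_{k=1}^{T+1}\|Q\dot w^k\|^2\\&\le A\Big[3\ell_0\|x^*\|_1+3\|\gamma\|^2+3\langle\pi,\gamma\rangle-\frac{\|\pi\|^2}{4(q+1)}\Big].\end{aligned}$$
Here $\ell_0\le2\delta/s$ and $\|x^*\|_1\le s\delta/\sqrt2$. Maximizing over $\pi$ gives
$$Z\le A\big[5\delta^2+(9q+12)\|\gamma\|^2\big]\le63AqK\delta^2\le\Gamma^2t\delta^2 . \tag{17}$$

3° *A lower bound on $Z$.* Put $d^k=Q(w^k-w^*)$ and $\epsilon^k=Qw^k-v^k$. Then $\epsilon^0=0$ and $d^{T+1}=0$. By (6), the multiplier in $F_k$ equals $\lambda^k+t\dot\epsilon^k$. Strong convexity of $f$ therefore gives
$$F_k(w^k)-F_k(w^*)\ge\tfrac12\|w^k-w^*\|^2-\langle\lambda^k-\lambda^*,d^k\rangle-t\langle\dot\epsilon^k,d^k\rangle .$$
Since $\tau_2=1/t$, the first identity in (10) gives $\lambda^k=\mu^k>0$ for $k\ge1$. Using $d^k=v^k-v^*+\epsilon^k$ and $\epsilon^k=-\dot\lambda^k/t$, we find
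$$-\langle\lambda^k-\lambda^*,d^k\rangle=\sum_iB_i^k+\frac{\|\lambda^k-\lambda^*\|^2-\|\lambda^{k-1}-\lambda^*\|^2}{2t}+\frac t2\|\epsilon^k\|^2 .$$
Summation by parts gives
$$-t\sum_{k=1}^T\langle\dot\epsilon^k,d^k\rangle=t\sum_{k=1}^T\langle\epsilon^k,Q\dot w^{k+1}\rangle\ge-\frac t2\sum_{k=1}^T\big(\|\epsilon^k\|^2+\|Q\dot w^{k+1}\|^2\big).$$
Combining these three relations with (17), we get
$$\sum_{k=1}^T\Big(\tfrac12\|w^k-w^*\|^2+\sum_iB_i^k\Big)\le Z+\frac{\|y-\lambda^*\|^2}{2t}\le\tfrac32\Gamma\rho\delta^2 .$$
The function $x\mapsto(x-\lambda_i^*)^2/(x\lambda_i^*)$ increases for $x\ge\lambda_i^*$, and $\lambda_i^*\le\rho$. Hence $B_i^k\ge\rho^{-2}(\min\{\lambda_i^k,\rho\}-\lambda_i^*)^2$. By Jensen's inequality,
$$\mathcal E(\bar w,y^+)\le3\Gamma\rho\delta^2/T\le\delta^2/24 .$$

4° *Pruning.* The vector $u^+$ is nonnegative and $K$-sparse by construction. At each node $i$, the selected entries form a best approximation with at most $K$ terms. Since $w^*$ is $K$-sparse, the squares of the unselected entries sum to at most $\sum_{e\ni i}(\bar w_e-w_e^*)^2$. Thus $\|u^+-\bar w\|^2\le2\|\bar w-w^*\|^2$, and
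$$\mathcal E(u^+,y^+)\le(1+\sqrt2)^2\,\mathcal E(\bar w,y^+)\le\delta^2/4 . \qquad\square$$

### A.7. Proof of Theorem 3

*Proof.* 1° Proposition 1 gives $\mathcal E(0,0)\le2s$, and also $\sqrt K\rho\ge1/\sqrt2$ when $K\ge\Delta$. The first assertion follows from the definition of $T$ and Lemma 2.

2° For $y\in(0,\rho]^s$, define $w(y)=(Q^\top y-c)_+$ and the residual $\mathcal G(y)=Qw(y)-1/y$. Both can be computed in $O(m)$ operations. By (2), $\mathcal G(\lambda^*)=0$. Firm nonexpansiveness of $(\cdot)_+$ gives
$$\langle\mathcal G(y),y-\lambda^*\rangle\ge\|w(y)-w^*\|^2+\rho^{-2}\|y-\lambda^*\|^2 .$$
By Young's inequality, $\|w(y)-w^*\|\le\rho\|\mathcal G(y)\|/2$. The test $\rho\|\mathcal G(y)\|\le2\varepsilon$ therefore certifies $w(y)$, whatever value of $K$ produced $y$.

Conversely, suppose that $\|y-\lambda^*\|\le1/(2s)$. By Proposition 1(c), $y_i\lambda_i^*\ge1/(2s^2)$ for all $i$. Hence
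$$\|\mathcal G(y)\|\le(\sigma^2+2s^2)\|y-\lambda^*\|\le3s^2\|y-\lambda^*\| .$$
The test thus succeeds whenever $\mathcal E(u,y)\le\delta_\varepsilon^2$, where
$$\delta_\varepsilon=\min\Big\{\frac1{2s\rho},\ \frac{2\varepsilon}{3s^2\rho^2}\Big\}.$$

3° For $K=1,2,4,\dots$, start afresh, run epochs until $\delta\le\delta_\varepsilon$, and apply the test to the output $y\in(0,\rho]^s$. Each trial has $O(\log(s\rho/\varepsilon))$ epochs, since $s\rho\ge\sqrt s$. By 1° and 2°, the procedure stops no later than the first $K\ge\Delta$, which is less than $2\Delta$. The epoch lengths $T$ of these trials sum to
$$O\big(\sqrt\Delta\,\rho\,q^2+\log(2\Delta)\big)=O\big(\sqrt\Delta\,\rho\log^2s\big),$$
where we used Proposition 1(c). This gives the stated total. □
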